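# Path-following algorithms for the absolute value equation with the absolute value replaced by arbitrary 1-Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $Ay-Ef(y)=b$, where $\|A^{-1}E\|<1$ and each of the $n$ components of $f$ is a real 1-Lipschitz function of its own block of variables. We show that $O(\sqrt n\,L)$ Newton steps solve it to accuracy $\varepsilon$, where $L$ is logarithmic in $n$, $1/\varepsilon$, $1/(1-\|A^{-1}E\|)$ and the size of the data. The functions need not be convex or smooth, and the bound does not depend on the block dimensions. For convex functions, the interior-point algorithm of Chalekh and Djeffal extends with their kernel function ($p\ge2$) and keeps both its large-update and small-update bounds. Each step solves one linear system and, exactly, one subproblem per block. For a convex function the subproblem is a scalar equation involving its proximal map. In general it is a global optimization problem within the block.

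**Key Words:** Absolute value equation, Lipschitz nonlinearity, kernel function, Lorentz distance, large- and small-update methods.

**Contents.** 1. Introduction. 2. Preliminaries and problem setting. 3. Solving the convex case via a feasible interior-point algorithm. 4. Analysis of the algorithm. 5. Solving the general case via full Newton steps. 6. Examples. 7. Conclusion.

## 1. Introduction

The absolute value equation (AVE)

$$Ay-|y|=b,\qquad y\in\mathbb R^n, \tag{1.1}$$

has exactly one solution when $\sigma_{\min}(A)>1$ [16]. In that case the splitting $y=y_+-y_-$ turns it into a monotone linear complementarity problem. *Achache and Hazzam* [1] solved this problem by an interior-point method (IPM). *Chalekh and Djeffal* [5] introduced a kernel function for it, and obtained $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations with large updates and $O(\sqrt n\log\frac n\varepsilon)$ with small updates.

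Unique solvability needs only that $|\cdot|$ is 1-Lipschitz. The iteration bounds, on the other hand, are derived from the splitting, which is special to the absolute value. Do these bounds really depend on the absolute value? To find out, we consider

$$Ay-Ef(y)=b,\qquad f(y)=\big(f_1(y_1),\dots,f_n(y_n)\big)^T, \tag{1.2}$$

where $y=(y_1,\dots,y_n)$, $y_i\in\mathbb R^{k_i}$, $N=\sum k_i$, $A\in\mathbb R^{N\times N}$, $E\in\mathbb R^{N\times n}$, and every $f_i:\mathbb R^{k_i}\to\mathbb R$ is 1-Lipschitz. We assume $\beta=\|A^{-1}E\|<1$. This includes the complex AVE, block maximum norms, and nonconvex piecewise affine functions.

Earlier extensions of (1.1) are surveyed in [11]. *Gu et al.* [10] gave splitting iterations for complex data, and *Daniilidis et al.* [6] made the term $Ay$ nonlinear. *Ma et al.* [15] recently improved IPM bounds for nonmonotone matrices, keeping ordinary complementarity. The best bounds for (1.2) that we can draw from existing theory are the following, with the logarithmic factor $L$ defined in (2.2).

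- Picard iteration takes $O(L/(1-\beta))$ steps.
- The ellipsoid method of *Huang et al.* [12] takes $O(nL)$ steps. Like Picard iteration, it needs only values of $f$.
- One can represent each graph by its convex function of *Fitzpatrick* [9] and apply the universal barrier of *Nesterov and Nemirovskii* [17] block by block. This gives a number of Newton steps of order $\sqrt N$ per digit of accuracy.

Thus the order $\sqrt n$ is available for blocks of bounded size. It is also available for Euclidean norms, through second-order cones [8]. For other functions, blockwise barriers pay for the dimension. For instance, every self-concordant barrier for the epigraph of $\|\cdot\|_\infty$ on $\mathbb R^k$ has parameter at least $k$ [17, Proposition 2.3.6]. *Lee and Sidford* [14] removed a similar cost in linear programming, but (1.2) is not a linear program.

We prove that $O(\sqrt n\,L)$ Newton steps suffice for all 1-Lipschitz $f_i$ and all block dimensions (Theorem 5.1). No larger class of functions has guaranteed uniqueness under $\beta<1$ (Remark 2.1). For convex $f_i$ we also extend the algorithm of [5], including its large-update bound (Theorem 4.2). Both theorems count steps in exact arithmetic, and each step solves a separate subproblem for each $f_i$.

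The starting observation is that the quantity $2\sqrt{y_-y_+}$, which underlies the scaled vector of [5], is a Lorentz distance from the graph of $|\cdot|$. Such a distance can be defined for other graphs. In geometry it is called cosmological time [2], and its concavity on convex domains is known from the work of *Bonsante* [4]. Section 5 adapts the double regularization of *Lasry and Lions* [13] to this distance. The estimates for the kernel follow the scheme of [3,18]. What we add is the use of these distances in place of a barrier, together with the resulting complexity bounds.

Section 2 sets up the problem. Sections 3 and 4 treat convex functions, Section 5 treats general ones, and Section 6 works out the block subproblem in three cases. Section 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, Lipschitz constants are Euclidean, and $e$ is the all-one vector.

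## 2. Preliminaries and problem setting

**Assumption 1.** *Every $f_i$ is 1-Lipschitz, $A$ is invertible, and $B=A^{-1}E$ satisfies $\beta=\|B\|<1$.*

For $E=I$, the matrix condition is $\sigma_{\min}(A)>1$. Put $c=A^{-1}b$. Then (1.2) is equivalent to

$$w=f(Bw+c),\qquad y=Bw+c. \tag{2.1}$$

**Proposition 2.1.** *System (2.1) has a unique solution $(w^*,y^*)$, and $\|w^*\|\le K:=\|f(c)\|/(1-\beta)$.*

**Proof:** The map $w\mapsto f(Bw+c)$ is a $\beta$-contraction, and $\|w^*\|\le\|f(c)\|+\beta\|w^*\|$. □

If $K=0$, then $y^*=c$. From now on we take $0<\varepsilon\le K$ and put

$$L=\log\frac{2nK}{(1-\beta)\varepsilon}. \tag{2.2}$$

Truncating $f_i$ from below at $-K$, or from above at $K$, changes neither the solution nor $f(c)$, and it preserves Assumption 1.

**Remark 2.1.** Suppose that $|f_j(z)-f_j(z')|>\|z-z'\|$ for some $j,z,z'$. Put $a=(z-z')/(f_j(z)-f_j(z'))$. Let $(Bw)_j=w_ja$, let the other blocks of $Bw$ vanish, and take $c_j=z-f_j(z)a$. Then $\|B\|<1$, but (2.1) has solutions with $y_j=z$ and with $y_j=z'$. So the Lipschitz condition cannot be relaxed.

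**Definition 2.1.** For $x=(t,z)$ and $x'=(t',z')$ in $\mathbb R\times\mathbb R^k$, set

$$[x,x']=tt'-z^Tz',\qquad Q(x)=[x,x],\qquad \mathcal C=\{(t,z):t\ge\|z\|\}.$$

For $x\in\mathcal C$, put $\ell(x)=\sqrt{Q(x)}$. A *unit vector* is a vector $u\in\mathcal C$ with $\ell(u)=1$. Given a unit vector $u$ and any vector $h$, write

$$h^\pm=[u,h]\pm\sqrt{[u,h]^2-Q(h)}.$$

**Lemma 2.1.** *Let $u$ be a unit vector and let $x,x'\in\mathcal C$.*

*(a) $[u,x]\ge\ell(x)$ and $\ell(x+x')\ge\ell(x)+\ell(x')$.*

*(b) The numbers $h^\pm$ are real, and both vanish only if $h=0$. If $s+h^->0$, then $su+h\in\operatorname{int}\mathcal C$ and $\ell(su+h)^2=(s+h^-)(s+h^+)$.*

*(c) If $Q(h)>0$ and $[u,h]>0$, then $h\in\mathcal C$.*

**Proof:** There is a Lorentz transformation that preserves $\mathcal C$ and sends $u$ to $(1,0)$. In these coordinates $h=(t,z)$ has $[u,h]=t$ and $h^\pm=t\pm\|z\|$. This gives (b), (c) and the first part of (a). By homogeneity and continuity $[x,x']\ge\ell(x)\ell(x')$, which gives the second part. □

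Let $G_i=\{(f_i(z),z):z\in\mathbb R^{k_i}\}$ and $x_i(w)=(w_i,(Bw+c)_i)$. System (2.1) says that $x_i(w)\in G_i$ for all $i$. If $h_i$ is the change of $x_i$ caused by a change $\Delta w$, then

$$\sum_iQ(h_i)=\|\Delta w\|^2-\|B\Delta w\|^2\ge(1-\beta^2)\|\Delta w\|^2. \tag{2.3}$$

This inequality takes over the role of monotonicity.

**Lemma 2.2.** *Let $\zeta\mapsto(h_1,\dots,h_m)$ be an injective linear map on $\mathbb R^m$ such that $\sum_iQ(h_i)\ge0$ for all $\zeta$. Let $u_1,\dots,u_m$ be unit vectors. For every $\gamma\in\mathbb R^m$, the system $[u_i,h_i]=\gamma_i$ has exactly one solution. It satisfies $h_i^\pm=\gamma_i\pm\sigma_i$ with $\sigma\ge0$ and $\|\sigma\|\le\|\gamma\|$.*

**Proof:** For any solution, $0\le\sum Q(h_i)=\|\gamma\|^2-\|\sigma\|^2$. In particular, $\gamma=0$ forces $h=0$ by Lemma 2.1(b), so the square system is nonsingular. □

## 3. Solving the convex case via a feasible interior-point algorithm

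In Sections 3 and 4, all $f_i$ are convex. We replace $f_i$ by $\max\{f_i,-K\}$, which is again convex.

### 3.1. Distance from the graph

Consider one convex 1-Lipschitz function $f\ge-K$ with graph $G$. Call $x=(t,z)$ *interior* if $t>f(z)$. For such a point define

$$T(x)=\max\{\ell(x-g):g\in G,\ x-g\in\mathcal C\}. \tag{3.1}$$

The admissible set contains $(f(z),z)$ and is compact because $f\ge-K$. Therefore

$$0<t-f(z)\le T(x)\le t+K. \tag{3.2}$$

The Lipschitz condition excludes $g-x\in\mathcal C$ for $g\in G$. Since $Q<0$ outside $\mathcal C\cup(-\mathcal C)$, it follows that

$$Q(x-g)\le T(x)^2\qquad\text{for all }g\in G. \tag{3.3}$$

The next lemma places the new distance between a geometric and an arithmetic mean.

**Lemma 3.1.** *Let $g$ attain the maximum in (3.1), and put $T=T(x)$ and $u=(x-g)/T$. If $T+h^->0$, then $x+h$ is interior and*

$$\sqrt{(T+h^-)(T+h^+)}\ \le\ T(x+h)\ \le\ \frac{(T+h^-)+(T+h^+)}2 .$$

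**Proof:** By Lemma 2.1(b), $x+h-g=Tu+h\in\operatorname{int}\mathcal C$. As $f$ is 1-Lipschitz, $x+h$ is interior. Using $g$ in (3.1) gives the lower bound.

Let $g'\in G$ and $g_\lambda=g+\lambda(g'-g)$. By convexity, $g_\lambda$ lies on or above $G$ for $0\le\lambda\le1$. For small $\lambda>0$ we have $x-g_\lambda\in\mathcal C$, and lowering $g_\lambda$ to $G$ cannot decrease $\ell(x-g_\lambda)$. Hence $\ell(x-g_\lambda)\le T$. Differentiating at $\lambda=0$ yields

$$[u,g'-g]\ge0\qquad\text{for all }g'\in G. \tag{3.4}$$

If $g'$ is a maximizer for $x+h$, then Lemma 2.1(a) and (3.4) give

$$T(x+h)\le[u,x+h-g']\le[u,x+h-g]=T+[u,h].$$

Since $h^-+h^+=2[u,h]$, this is the upper bound. □

Write $P_\lambda(z)=\arg\min_{z'}\{\lambda f(z')+\frac12\|z-z'\|^2\}$ for the proximal map.

**Proposition 3.1.** *For an interior point $x=(t,z)$, the scalar equation*

$$\lambda+f(P_\lambda(z))=t \tag{3.5}$$

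*has a root in $(0,t+K]$. For every positive root, $g=(f(P_\lambda(z)),P_\lambda(z))$ attains the maximum in (3.1).*

**Proof:** The left side is continuous in $\lambda$. It tends to $f(z)<t$ as $\lambda\to0$ and is at least $t$ at $\lambda=t+K$, so a root exists.

At a root, $(z-P_\lambda(z))/\lambda$ is a subgradient of $f$ at $P_\lambda(z)$, so its norm is at most 1. Thus $0\ne x-g\in\mathcal C$, and the subgradient inequality reads $[x-g,g'-g]\ge0$ for all $g'\in G$. Take for $g'$ a maximizer in (3.1). Then $x-g'\in\operatorname{int}\mathcal C$, and so

$$\ell(x-g)^2\ge[x-g,x-g']>0,\qquad [x-g,x-g']\ge\ell(x-g)\,T(x).$$

Hence $\ell(x-g)\ge T(x)$. □

### 3.2. The kernel function

Fix $p\ge2$. The kernel function of [5] is

$$\psi(t)=\frac{t^2-1}2+\frac{e^{(p-1)(1-t)}+t^{1-p}-2}{2(p-1)},\qquad t>0.$$

It satisfies $\psi(1)=\psi'(1)=0$, and

$$\psi'(t)=t-\tfrac12\big(e^{(p-1)(1-t)}+t^{-p}\big),\qquad \psi''(t)=1+\tfrac12\big((p-1)e^{(p-1)(1-t)}+p\,t^{-p-1}\big).$$

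In particular, $\psi''\ge1$ and $\psi''$ is decreasing.

**Lemma 3.2.** *The following hold.*

*(a) $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$ for $t>0$.*

*(b) $\psi(t)\le\frac12\min\{t^2,(p+1)(t-1)^2\}$ for $t\ge1$.*

*(c) If $0<\omega\le1$ and $t\ge\omega\big(1-\frac1{2(p+1)}\big)$, then $\psi''(t)\le2(p+1)\omega^{-p-1}$.*

*(d) If $t_1,t_2>0$ and $\sqrt{t_1t_2}\le t\le\frac12(t_1+t_2)$, then $\psi(t)\le\frac12(\psi(t_1)+\psi(t_2))$.*

**Proof:** Part (a) follows from $\psi''\ge1$ and $\psi(1)=\psi'(1)=0$.

For $t\le1$ we have $e^{(p-1)(1-t)}\le t^{1-p}$, and therefore $\psi''(t)\le(p+1)t^{-p-1}$. Bernoulli's inequality gives $\big(1-\frac1{2(p+1)}\big)^{p+1}\ge\frac12$, which proves (c).

For $t\ge1$, the second term of $\psi$ is nonpositive and $\psi''(t)\le p+1$. This proves (b).

For (d), we compute

$$t\psi''(t)+\psi'(t)=2t+\tfrac12\Big(((p-1)t-1)e^{(p-1)(1-t)}+(p-1)t^{-p}\Big). \tag{3.6}$$

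This is clearly positive for $t\ge1$. It is positive for $t\le1$ because there $e^{(p-1)(1-t)}\le t^{1-p}\le(p-1)t^{-p}$. Hence $\xi\mapsto\psi(e^\xi)$ is convex, which gives (d) at $t=\sqrt{t_1t_2}$. Convexity of $\psi$ gives (d) at the other endpoint, and then on the whole interval. □

**Remark 3.1.** Lemma 3.1(a) of [5] asserts that (3.6) is positive on $(0,1)$ for all $p>1$. Some restriction on $p$ is needed, since (3.6) is about $-0.30$ at $p=1.01$, $t=0.05$. The range $p\ge2$ suffices for both complexity bounds.

### 3.3. Starting point and proximity measure

To obtain an explicit starting point, we use the classical device of one artificial complementary pair. Put $a=Be$ and $\nu_0=2(p+1)\sqrt n\,K$. For $(w,s)\in\mathbb R^{n+1}$ define

$$r=(1+\|a\|^2)\nu_0-2a^TBw+\|a\|^2s,$$

$$x_0=\Big(\frac{r+s}2,\frac{r-s}2\Big),\qquad x_i=\big(w_i,(Bw+c-sa)_i\big)\quad(1\le i\le n),$$

and let $f_0=|\cdot|$, with graph $G_0$. The increments $h_0,\dots,h_n$ of these points determine $(\Delta w,\Delta s)$, and

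$$\sum_{i=0}^nQ(h_i)=\Delta r\,\Delta s+\|\Delta w\|^2-\|B\Delta w-\Delta s\,a\|^2=\|\Delta w\|^2-\|B\Delta w\|^2. \tag{3.7}$$

Call $(w,s)$ *strictly feasible* if all $n+1$ points $x_i$ are interior. For $\nu>0$, we then put

$$v_i=\frac{T_i(x_i)}\nu,\qquad \Psi(v)=\sum_{i=0}^n\psi(v_i),\qquad \delta=\tfrac12\|\nabla\Psi(v)\|.$$

**Lemma 3.3.** *(a) The point $(w,s)=(\nu_0e,\nu_0)$ is strictly feasible, and it has $\Psi(v)\le1$ for $\nu=\nu_0$.*

*(b) If $(w,s)$ is strictly feasible and $\Psi(v)\le\tau$, then*

$$\sqrt{1-\beta^2}\,\|w-w^*\|\le\nu\big(\sqrt{n+1}+\sqrt{2\tau}\big).$$

**Proof:** (a) At this point $x_0=(\nu_0,0)$ and $x_i=(\nu_0,c_i)$ for $i\ge1$. Thus $v_0=1$. Since $|f_i(c_i)|\le K<\nu_0$, the other points are interior, and (3.2) gives $|v_i-1|\le K/\nu_0$. Lemma 3.2(c) with $\omega=1$ now gives $\Psi\le(p+1)nK^2/\nu_0^2<1$.

(b) At $(w^*,0)$ we have $r\ge2\|a\|(\nu_0-\|w^*\|)\ge0$. Hence the corresponding points $x_i^*$ lie in $G_i$ for all $i$, including $i=0$. By (3.7) and (3.3),

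$$(1-\beta^2)\|w-w^*\|^2\le\sum_{i=0}^nQ(x_i-x_i^*)\le\nu^2\|v\|^2.$$

Finally, $\|v-e\|\le\sqrt{2\tau}$ by Lemma 3.2(a). □

### 3.4. Search directions and the algorithm

Let $u_i$ be the unit vector of Lemma 3.1 at $x_i$. The search direction $(\Delta w,\Delta s)$ is defined by

$$[u_i,h_i]=-\tfrac12\nu\,\psi'(v_i),\qquad i=0,\dots,n. \tag{3.8}$$

By (3.7) and Lemma 2.2, this system has a unique solution. The scaled directions $d_i^\pm=h_i^\pm/\nu$ satisfy

$$d^-+d^+=-\nabla\Psi(v),\qquad \|d^-\|^2+\|d^+\|^2\le4\delta^2. \tag{3.9}$$

**Algorithm 1** (convex functions).

*Input:* $\varepsilon$, $p\ge2$, a threshold $\tau\ge1$, and an update parameter $0<\theta<1$.

1. Set $(w,s)=(\nu_0e,\nu_0)$ and $\nu=\nu_0$.
2. If $\nu(\sqrt{n+1}+\sqrt{2\tau})\le\varepsilon\sqrt{1-\beta^2}$, return $y=Bw+c$.
3. Replace $\nu$ by $\sqrt{1-\theta}\,\nu$.
4. While $\Psi(v)>\tau$, solve (3.8) and add $\alpha(\Delta w,\Delta s)$ to $(w,s)$, with $\alpha$ given by (4.1).
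5. Go to step 2.

## 4. Analysis of the algorithm

### 4.1. Value for α

Put

$$\omega=(4\delta+2)^{-1/p},\qquad \alpha=\frac{\omega^{p+1}}{2(p+1)}. \tag{4.1}$$

**Lemma 4.1.** *The step (4.1) preserves strict feasibility, and the new scaled vector $\bar v$ satisfies $\Psi(\bar v)\le\Psi(v)-\alpha\delta^2$.*

**Proof:** If $v_i\le1$, then $\frac12v_i^{-p}-1\le-\psi'(v_i)\le2\delta$. As $\omega\le1$, it follows that $v_i\ge\omega$ for all $i$. By (3.9),

$$\alpha|d_i^\pm|\le2\alpha\delta=\frac{\omega\,\delta}{(p+1)(4\delta+2)}\le\frac{\omega}{4(p+1)}.$$

Thus the segments from $v_i$ to $v_i+\alpha d_i^\pm$ consist of positive numbers, and $\psi''\le1/\alpha$ on them by Lemma 3.2(c).

Lemma 3.1 shows that the new point is strictly feasible. It also shows that $\bar v_i$ lies between the geometric and arithmetic means of $v_i+\alpha d_i^-$ and $v_i+\alpha d_i^+$. Lemma 3.2(d), Taylor's formula and (3.9) therefore give

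$$\begin{aligned}\Psi(\bar v)&\le\tfrac12\big(\Psi(v+\alpha d^-)+\Psi(v+\alpha d^+)\big)\\&\le\Psi(v)+\tfrac\alpha2\nabla\Psi(v)^T(d^-+d^+)+\tfrac\alpha4\big(\|d^-\|^2+\|d^+\|^2\big)\\&\le\Psi(v)-2\alpha\delta^2+\alpha\delta^2.\end{aligned}$$

This is the claimed decrease. □

### 4.2. Decrease of Ψ

**Theorem 4.1.** *Every inner iteration lowers $\Psi$ by at least $\Psi^{\frac{p-1}{2p}}/(80p)$.*

**Proof:** By Lemma 3.2(a), $\delta\ge\sqrt{\Psi/2}\ge1/\sqrt2$, so $4\delta+2\le7\delta$. Also $2(p+1)\le3p$ and $\frac{p+1}p\le\frac32$. Hence

$$\alpha\delta^2\ge\frac{\delta^{\frac{p-1}p}}{3\cdot7^{3/2}\,p}\ge\frac{\Psi^{\frac{p-1}{2p}}}{3\sqrt2\cdot7^{3/2}\,p}\ge\frac{\Psi^{\frac{p-1}{2p}}}{80p}.$$

The claim follows from Lemma 4.1. □

### 4.3. Complexity analysis

**Lemma 4.2.** *After step 3 we have $\Psi\le\Psi_0$, where*

$$\Psi_0=\tau+\frac{\min\big\{(\sqrt{n+1}+\sqrt{2\tau})^2,\ (p+1)(\theta\sqrt{n+1}+\sqrt{2\tau})^2\big\}}{2(1-\theta)}.$$

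**Proof:** Before the update, $\|v-e\|\le\sqrt{2\tau}$. The update multiplies $v$ by $\kappa=(1-\theta)^{-1/2}$. The coordinates with $\kappa v_i\le1$ contribute at most $\tau$, because $\psi$ decreases on $(0,1]$. For the other coordinates, apply Lemma 3.2(b) together with

$$\|\kappa v\|\le\kappa(\sqrt{n+1}+\sqrt{2\tau}),\qquad\|\kappa v-e\|\le\kappa(\theta\sqrt{n+1}+\sqrt{2\tau}).$$

The second estimate uses $1-\sqrt{1-\theta}\le\theta$. □

**Theorem 4.2.** *Let Assumption 1 hold, let all $f_i$ be convex, and let $p\ge2$. Algorithm 1 returns $y$ with $\|y-y^*\|\le\varepsilon$ after at most*

$$160\,p\,\Psi_0^{\frac{p+1}{2p}}\left\lceil\frac2\theta\log\frac{\nu_0(\sqrt{n+1}+\sqrt{2\tau})}{\varepsilon\sqrt{1-\beta^2}}\right\rceil$$

*inner iterations. Each of them solves (3.5) exactly once per block, and one linear system of order $n+1$. For all block dimensions, this bound is*

- *$O(\sqrt n\log(2n)\,L)$ for the large-update choice $p=2+\log n$, $\tau=n$ and fixed $\theta$;*
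- *$O(\sqrt n\,L)$ for the small-update choice $\tau=1$, $\theta=1/(2\sqrt n)$ and fixed $p$.*

**Proof:** The accuracy follows from Lemma 3.3(b) and $\|y-y^*\|\le\|w-w^*\|$.

Put $q=\frac{p+1}{2p}\in(\frac12,1)$. By Theorem 4.1 and the concavity of $t^q$, each inner iteration lowers $\Psi^q$ by at least $q/(80p)$. So step 4 takes at most $160p\Psi_0^q$ iterations. Each update multiplies $\nu$ by at most $e^{-\theta/2}$, which accounts for the factor in ceiling brackets.

For the first choice of parameters, $\Psi_0=O(n)$ and $\Psi_0^{1/(2p)}=O(1)$. For the second, $\Psi_0=O(1)$. □

## 5. Solving the general case via full Newton steps

We now drop convexity and truncate so that $|f_i|\le K$. The upper bound of Lemma 3.1 is no longer available. We obtain a substitute by moving the graph upward through a Lorentz distance $\rho$, and then measuring distance from below. The iterates may lie on either side of the original graph.

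### 5.1. A two-sided distance

For one 1-Lipschitz function with $|f|\le K$, and for $\rho>0$, let

$$Z_\rho=\{m:\ \ell(m-g)\le\rho\ \text{ for every }g\in G\text{ with }m-g\in\mathcal C\}.$$

Equivalently, $Z_\rho=\{(t,z):t\le f_\rho(z)\}$, where

$$f_\rho(z)=\min_{z'}\Big(f(z')+\sqrt{\rho^2+\|z-z'\|^2}\Big).$$

The function $f_\rho$ is 1-Lipschitz, and it satisfies $f_\rho\ge f$ and $|f_\rho-\rho|\le K$. Hence $Z_\rho$ is closed, $G\subset Z_\rho$, and $Z_\rho-\mathcal C\subset Z_\rho$. For $x\in Z_\rho$ define

$$D_\rho(x)=\max\{\ell(m-x):m\in Z_\rho,\ m-x\in\mathcal C\}. \tag{5.1}$$

The admissible set is nonempty and compact. In the next three lemmas we assume that $D=D_\rho(x)$ lies in $(0,\rho)$. We fix a maximizer and write it as $m=x+Du$, with $u$ a unit vector.

**Lemma 5.1.** *Put $o=m-\rho u$. If $m'\in Z_\rho$ and $m'-o\in\mathcal C$, then $\ell(m'-o)\le\rho$.*

**Proof:** Let $U$ be the set of unit vectors $u'$ with $m-\rho u'\in G$. It is compact because $f$ is bounded. Its elements have first coordinate at least 1, so the convex cone generated by $U$ is closed. (If $U$ is empty, this cone is $\{0\}$.) We first show that $u$ belongs to this cone.

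Suppose it does not. By separation, there is $h$ with $[u,h]>0\ge[u',h]$ for all $u'\in U$. After subtracting a small positive multiple of $(1,0)$ from $h$, we have $[u,h]>0>[u',h]$ for all $u'\in U$.

For small $\lambda>0$ we then have $m+\lambda h-x\in\mathcal C$ and $\ell(m+\lambda h-x)>D$, so $m+\lambda h\notin Z_\rho$. Hence there are $\lambda_j\downarrow0$ and $g_j\in G$ such that

$$m+\lambda_jh-g_j\in\mathcal C,\qquad \ell(m+\lambda_jh-g_j)>\rho.$$

The $g_j$ are bounded, so we may assume $g_j\to g\in G$. Since $m\in Z_\rho$, the limit satisfies $\ell(m-g)=\rho$, that is, $(m-g)/\rho\in U$. For large $j$ we have $m-g_j\in\mathcal C$, and therefore

$$Q(m-g_j)\le\rho^2<Q(m-g_j+\lambda_jh).$$

Thus $2[m-g_j,h]+\lambda_jQ(h)>0$. In the limit $[m-g,h]\ge0$, which contradicts the choice of $h$.

So $u$ is a finite sum $\sum_j\mu_ju_j$ with $u_j\in U$ and $\mu_j\ge0$. By Lemma 2.1(a), $\sum_j\mu_j\le\ell(u)=1$.

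Now suppose that $\ell(m'-o)>\rho$. Put $\xi=m'-m$, so that $m'-o=\rho u+\xi$. Then

$$2\rho[u,\xi]+Q(\xi)>0,$$

and Lemma 2.1(a) gives $\rho+[u,\xi]\ge\ell(m'-o)>\rho$. Since $[u,\xi]>0$ and $\sum\mu_j\le1$, some $j$ has $[u_j,\xi]\ge[u,\xi]$. For the point $g=m-\rho u_j\in G$ we obtain

$$Q(m'-g)=\rho^2+2\rho[u_j,\xi]+Q(\xi)>\rho^2,\qquad[u_j,m'-g]>0.$$

By Lemma 2.1(c), $m'-g\in\mathcal C$. This contradicts $m'\in Z_\rho$. □

**Lemma 5.2.** *If $D-\rho<h^-\le h^+<D$, then $x+h\in Z_\rho$ and*

$$\sqrt{(D-h^-)(D-h^+)}\ \le\ D_\rho(x+h)\ \le\ \rho-\sqrt{(\rho-D+h^-)(\rho-D+h^+)}.$$

**Proof:** By Lemma 2.1(b), $m-(x+h)=Du-h\in\mathcal C$. Hence $x+h\in Z_\rho$, and using $m$ in (5.1) gives the lower bound.

Likewise, $x+h-o=(\rho-D)u+h\in\mathcal C$. Let $m'$ be a maximizer for $x+h$. Then $m'-o\in\mathcal C$, and Lemmas 5.1 and 2.1(a) give

$$\rho\ge\ell(m'-o)\ge D_\rho(x+h)+\ell\big((\rho-D)u+h\big).$$

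By Lemma 2.1(b), this is the upper bound. □

**Lemma 5.3.** *(a) If $0<\eta<D$, then $x\in Z_{\rho-\eta}$ and $D-\eta\le D_{\rho-\eta}(x)\le D$.*

*(b) $Q(x-g)\le\max\{D,\rho-D\}^2$ for all $g\in G$.*

**Proof:** (a) If $g\in G$ and $m-\eta u-g\in\mathcal C$, then $\rho\ge\ell(m-g)\ge\eta+\ell(m-\eta u-g)$. So the point $m-\eta u=x+(D-\eta)u$ lies in $Z_{\rho-\eta}$. This gives $x\in Z_{\rho-\eta}$ and the lower bound. The upper bound follows from $Z_{\rho-\eta}\subset Z_\rho$.

(b) If $x-g\in\mathcal C$, then $\rho\ge\ell(m-g)\ge D+\ell(x-g)$. If $g-x\in\mathcal C$, then $\ell(g-x)\le D$, because $G\subset Z_\rho$. In the remaining case, $Q(x-g)<0$. □

### 5.2. The algorithm and its complexity

No artificial variable is needed here. We use the points $x_i=x_i(w)$ of Section 2. Put $v_i=D_{2\nu}(x_i)/\nu$, computed with $f_i$, and let $u_i$ be the corresponding unit vector.

**Algorithm 2** (arbitrary 1-Lipschitz functions).

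1. Set $\theta=1/(6\sqrt n)$, $\nu=9\sqrt n\,K$ and $w=\nu e$.
2. If $2\nu\sqrt n\le\varepsilon\sqrt{1-\beta^2}$, return $y=Bw+c$.
3. Replace $\nu$ by $(1-\theta)\nu$, and compute all $v_i$ and $u_i$.
4. Solve $[u_i,h_i]=\nu(v_i-1)$, $1\le i\le n$, where $h_i=(\Delta w_i,(B\Delta w)_i)$.
5. Replace $w$ by $w+\Delta w$ and go to step 2.

Step 4 is a Newton step for the equation $v=e$, as in the method of *Darvay* [7] for linear programming.

**Theorem 5.1.** *Under Assumption 1, Algorithm 2 is well defined and returns $y$ with $\|y-y^*\|\le\varepsilon$ after at most*

$$\left\lceil6\sqrt n\,\log\frac{18\,nK}{\varepsilon\sqrt{1-\beta^2}}\right\rceil=O(\sqrt n\,L)$$

*iterations, whatever the block dimensions. Each iteration solves (5.1) exactly once per block, and one linear system of order $n$.*

**Proof:** We show that, whenever step 2 is reached, all $x_i$ lie in their sets $Z_{2\nu}$ and $\|v-e\|\le\frac19$.

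*The start.* The first coordinate of $x_i$ is $\nu$, and $|(f_i)_{2\nu}-2\nu|\le K<\nu$. So $x_i\in Z_{2\nu}$. The vertical segment above $x_i$ gives $D_{2\nu}(x_i)\ge\nu-K$. Since $\ell$ is at most the first coordinate, $D_{2\nu}(x_i)\le\nu+K$. Hence $\|v-e\|\le\sqrt nK/\nu=\frac19$.

*The update.* Let $\nu'=(1-\theta)\nu$ and $\eta=2\theta\nu$. Then $\eta\le\nu/3<D_{2\nu}(x_i)<2\nu$. By Lemma 5.3(a), $x_i\in Z_{2\nu'}$ and

$$\big|(D_{2\nu'}(x_i)-\nu')-(D_{2\nu}(x_i)-\nu)\big|\le\theta\nu.$$

After step 3 we therefore have

$$\|v-e\|\le\frac{1/9+\theta\sqrt n}{1-\theta}\le\frac{1/9+1/6}{5/6}=\frac13 .$$

*The Newton step.* By (2.3) and Lemma 2.2, step 4 has a unique solution. It satisfies $h_i^\pm=\nu(v_i-1\pm\sigma_i)$ with $\|\sigma\|\le\|v-e\|\le\frac13$. For $\rho=2\nu$ and $D=\nu v_i$,

$$D-h_i^\pm=\nu(1\mp\sigma_i)>0,\qquad\rho-D+h_i^\pm=\nu(1\pm\sigma_i)>0.$$

Lemma 5.2 applies. The new points lie in their sets $Z_{2\nu}$, and the new scaled vector satisfies

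$$\sqrt{1-\sigma_i^2}\le\bar v_i\le2-\sqrt{1-\sigma_i^2}.$$

Thus $|\bar v_i-1|\le\sigma_i^2$, and $\|\bar v-e\|\le\|\sigma\|^2\le\frac19$. This completes the induction.

*Termination.* Since $x_i(w^*)\in G_i$, inequality (2.3) and Lemma 5.3(b) give

$$(1-\beta^2)\|w-w^*\|^2\le\sum_iQ\big(x_i(w)-x_i(w^*)\big)\le4n\nu^2.$$

The stopping rule therefore ensures $\|y-y^*\|\le\|w-w^*\|\le\varepsilon$. After $j$ iterations $\nu\le9\sqrt nKe^{-j\theta}$, which gives the stated count. □

## 6. Examples

We describe the block subproblem in three cases. No numerical experiments are reported.

**Problem 1** (real and complex AVE). Let $f(z)=\|z\|$. Then $G\subset\mathcal C$, so Lemma 2.1(a) shows that $g=0$ is optimal in (3.1). Hence

$$T(t,z)=\sqrt{t^2-\|z\|^2}.$$

For $k=1$, write $t=y_++y_-$, $z=y_+-y_-$ and $\nu=2\sqrt\mu$. Then $v=\sqrt{y_-y_+/\mu}$, and (3.8) becomes the search direction of [5]. The case $k=2$ gives the complex AVE with $\sigma_{\min}(A)>1$.

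**Problem 2** (maximum norms). Let $f(z)=\|z\|_\infty$ on $\mathbb R^k$, and let $t>\|z\|_\infty$. The proximal map clips the coordinates of $z$ to an interval $[-s,s]$. In (3.5) we get $s=0$ if $t\ge\|z\|_1$. Otherwise $s\in(0,\|z\|_\infty)$ solves

$$s+\sum_j(|z_j|-s)_+=t,$$

and it is found exactly by sorting. In both cases

$$T(t,z)^2=(t-s)^2-\sum_j(|z_j|-s)_+^2.$$

So the subproblem costs $O(k\log k)$ operations. For $n$ blocks of size $k=n$, Theorem 4.2 gives $O(\sqrt n\,L)$ iterations. The ellipsoid bound and the blockwise barrier bound of Section 1 are both linear in $n$ here.

**Problem 3** (nonconvex piecewise affine functions). Let $f$ be given by a list of polyhedra on which it is affine. In Algorithm 2 we always have $\rho/3\le D_\rho(x)\le2\rho/3$. For $0<d\le2\rho/3$, we claim that $D_\rho(x)\ge d$ if and only if the convex system

$$\xi\in\mathcal C,\qquad\ell(\xi)\ge d,\qquad 2[\xi,x-g]\le\rho^2-d^2-Q(x-g)\quad\text{for all }g\in G \tag{6.1}$$

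has a solution.

The right sides are positive by Lemma 5.3(b), so any solution can be scaled down until $\ell(\xi)=d$. The inequalities then read $Q(x+\xi-g)\le\rho^2$. Hence $x+\xi\in Z_\rho$ and $D_\rho(x)\ge d$.

Conversely, let $D_\rho(x)\ge d$ and $\xi=du$. Then $x+\xi\in Z_\rho$, which gives the required inequality when $x+\xi-g\in\mathcal C$. If $g-x-\xi\in\mathcal C$, then $\ell(g-x-\xi)\le\ell(g-x)\le\rho$. In the remaining case $Q(x+\xi-g)<0$. This proves the claim.

The most violated inequality in (6.1) is found by maximizing $Q(x+\xi-g)$ over $g\in G$. On each affine piece this is a concave quadratic maximization, because the slope has norm at most 1. Thus (5.1) reduces to bisection over convex problems, although $f$ is not convex.

## 7. Conclusion

The order $\sqrt n$ obtained in [5] does not depend on the absolute value. Under $\|A^{-1}E\|<1$, and with exact solution of the block subproblems, it holds for all real 1-Lipschitz functions on blocks of any dimension. For convex functions, the kernel of [5] and its large-update bound carry over as well.

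We have not analysed rounding errors, and we give no bound on the cost of (5.1) for a general nonconvex function. It remains open whether the large-update bound holds without convexity, and whether a bound independent of the input dimensions holds for vector-valued $f_i$.
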